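# TOTAL UNIMODULARITY AS A SINGLE CONGRUENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For any integer matrix we give a closed formula, modulo 2, for the generating polynomial of the square submatrices whose determinant is 2 modulo 4. Consequently a matrix with entries 0, ±1 is totally unimodular if and only if one explicit rational function vanishes modulo 4. This gives a randomized test that uses no decomposition theorem and runs in matrix multiplication time, and a randomized polynomial algorithm for finding a smallest violating submatrix. The same method gives a Cauchy–Binet formula for cubes modulo 4 and, with known theorems on matroids, a randomized polynomial test for total unimodularity over the Eisenstein integers. Testing the principal minors of a general integer matrix is shown to be coNP-complete.

## INTRODUCTION

Call a square submatrix of an integer matrix $M$ a *violator* if its determinant is not $0$, $+1$ or $-1$. A matrix without violators is *totally unimodular* (t.u.). Hoffman and Kruskal [11] proved that these are exactly the matrices for which

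$$Q(b)=\{y \mid My\ge b,\ y\ge 0\}$$

has only integral vertices whenever $b$ is integral. They gave sufficient conditions for recognizing such matrices, and they asked for conditions that are also necessary.

Ghouila-Houri [10] and Camion [5] found such conditions, but theirs range over exponentially many submatrices. Seymour's decomposition theorem [16] gave a polynomial test, which Truemper [17] brought to time $O(n^3)$, where $n$ is the number of rows plus columns. Every polynomial test known to us depends on that theorem. Such a test can find a violator that is minimal under inclusion, but it gives no way to find a smallest one.

We show that total unimodularity is governed by an algebraic identity. Theorem 1 expresses the generating polynomial of all minors congruent to 2 modulo 4 through the inverse of one matrix. Theorem 2 is the resulting necessary and sufficient condition. Both are stated in Section 1, and Sections 2 and 3 prove them using only linear algebra. In Section 4 we obtain a randomized test that costs a bounded number of matrix multiplications and inversions. Since Theorem 1 holds for all integer matrices, we can also find a smallest violator in randomized polynomial time. We know of no earlier polynomial algorithm for that problem.

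Section 5 gives a companion formula for the sum of the cubes of the minors. In Section 6 we use it to recognize, in randomized polynomial time, the matrices whose nonzero minors are sixth roots of unity. We know of no analogue of Seymour's theorem for this class. An algorithm for the corresponding matroids would follow from the general minor-testing theorem announced by Geelen, Gerards and Whittle [9], and ours is independent of their structure theory. Section 7 shows that the question becomes hard when only principal minors are considered.

Computation modulo 4 goes back to Valiant's work on the permanent [18]. Björklund and Husfeldt [2] used it to find shortest pairs of disjoint paths, and with Kaski [3] to find shortest even cycles. From [3] we take the device of evaluating at a random point of a ring of characteristic 4. Our main new tool is Lemma 2, which sums a product of three determinants in characteristic 2.

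## 1. DEFINITIONS AND THEOREMS

Let $A$ be an $r$ by $n$ matrix, $1\le r\le n$, with columns $a_1,\dots,a_n$ and entries $a_{ie}$. Let $x_1,\dots,x_n$ be indeterminates and $X=\operatorname{diag}(x_1,\dots,x_n)$. For a set $J$ of column indices, $A_J$ is the matrix of those columns in their natural order, and $x^J=\prod_{e\in J}x_e$. The letter $B$ always ranges over sets of $r$ indices, and $H$ over sets of $r-1$ indices.

Suppose that $A$ is integral and that some $\det A_B$ is odd. Put

$$L=AXA^T,\qquad Z=\det L=\sum_B(\det A_B)^2x^B,$$

$$K=A^TL^{-1}A,\qquad h=A^T\operatorname{diag}(L^{-1}),$$

where $\operatorname{diag}$ of a matrix is the column vector of its diagonal entries. Define

$$\Phi=r-\sum_{e,f}x_ex_f^2K_{ef}^3-\sum_e x_e(1-x_eK_{ee})h_e. \tag{1.1}$$

The double sum includes $e=f$. Congruences are taken in the ring of quotients of integer polynomials whose denominators have an odd coefficient. In this ring $Z$ is invertible.

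**THEOREM 1.** *Let $A$ be an integer matrix with some $\det A_B$ odd. Let $F$ be the sum of the monomials $x^B$ over all $B$ with $\det A_B\equiv2\pmod 4$. Then*

$$Z\Phi\equiv 2F\pmod 4. \tag{1.2}$$

For example, $A=(1\ \ 2)$ gives $Z=x_1+4x_2$ and $Z\Phi\equiv2x_2$.

Since $Z^3\Phi$ is an integer polynomial, (1.2) says that all coefficients of $Z^3\Phi-2Z^2F$ are divisible by 4. We may therefore give the $x_e$ values in any commutative ring in which $4=0$, provided that $Z$ becomes invertible.

For an arbitrary integer matrix $M$ with $r$ rows, take $A=(I\ \ M)$. To $B$ associate the submatrix $M_B$ formed by the columns of $M$ that are in $B$ and the rows whose unit columns are not in $B$. Each square submatrix, including the empty one, arises once, and $\det A_B=\pm\det M_B$. Thus $F$ lists the square submatrices of $M$, of all orders, whose determinant is 2 modulo 4.

**THEOREM 2.** *Let $M$ have entries $0,\pm1$, and form $\Phi$ from $A=(I\ \ M)$. The following conditions are equivalent:*

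(1.3) *for every integral $b$, all vertices of $Q(b)$ are integral;*

(1.4) *$M$ is totally unimodular;*

(1.5) *$\Phi\equiv0\pmod 4$.*

Condition (1.5) mentions neither submatrices nor decompositions, and $\Phi$ is easy to evaluate at a point.

## 2. PROOF OF THEOREM 1

The first lemma is a standard form of the Cauchy–Binet formula.

**LEMMA 1.** *Let $A,A'$ be $r$ by $n$ matrices with $L=AXA'^T$ invertible, and let $U,V$ be $r$ by $k$ matrices. Then*

$$\sum_{|J|=r-k}x^J\det(A_J,U)\det(A'_J,V)=\det L\cdot\det(V^TL^{-1}U).$$

PROOF. By the Cauchy–Binet formula, the left side is the coefficient of $t^k$ in $\det(L+tUV^T)$. This determinant equals $\det L\cdot\det(I+tV^TL^{-1}U)$. ∎

We state the next lemma in the generality needed for Section 5.

**LEMMA 2.** *Let $A$ have rank $r$ over a field of characteristic 2, and let $A'$ be obtained by squaring each entry. Put $L=AXA'^T$, $Z=\det L$ and $W=A'^TL^{-1}$. Define*

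$$T(u,v,w)=\sum_H x^H\det(A_H,u)\det(A_H,v)\det(A_H,w).$$

*Then*

$$T(u,v,w)=Z\sum_e x_e^2\,(Wu)_e(Wv)_e(Ww)_e. \tag{2.1}$$

PROOF. Squaring is additive, so each minor of $A'$ is the square of the corresponding minor of $A$. In particular $Z=\sum_B(\det A_B)^3x^B\ne0$.

Put $p=Wu$ and $q=Wv$. As $AXW=I$, we have $u=\sum x_ep_ea_e$ and $v=\sum x_fq_fa_f$. Hence

$$T(u,v,w)=\sum_{e,f}x_ex_fp_eq_f\,T(a_e,a_f,w). \tag{2.2}$$

Since $\det(A_H,a_e)^2=\det(A'_H,a'_e)$, Lemma 1 gives $T(a_e,a_e,w)=Z(Ww)_e$. So the terms with $e=f$ make up the right side of (2.1). We show that the others cancel.

If $e\ne f$, only sets $H$ avoiding $e$ and $f$ contribute to $T(a_e,a_f,w)$. Group these terms of (2.2) by the set $J=H\cup\{e,f\}$, which has $r+1$ elements. Fix $J$, and put $c_e=\det A_{J-e}$ for $e\in J$. The group belonging to $J$ is $x^J$ times

$$\sum_{e,f\in J,\ e\ne f}p_eq_f\,c_ec_f\det(A_{J-e-f},w). \tag{2.3}$$

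If $A_J$ has rank less than $r$, every $c_e$ is zero. Otherwise write $w=\sum_{e\in J}y_ea_e$, so that

$$\det(A_{J-e-f},w)=y_ec_f+y_fc_e.$$

The expression on the right vanishes for $e=f$. We may therefore sum over all pairs, and (2.3) becomes

$$\Big(\sum_{e\in J} p_ec_ey_e\Big)\Big(\sum_{f\in J} q_fc_f^2\Big)+\Big(\sum_{e\in J} p_ec_e^2\Big)\Big(\sum_{f\in J} q_fc_fy_f\Big). \tag{2.4}$$

By Cramer's rule $\sum_{e\in J}c_ea_e=0$. Squaring each coordinate gives $\sum_{e\in J}c_e^2a'_e=0$. Since $p_e=(a'_e)^TL^{-1}u$, it follows that $\sum p_ec_e^2=0$. Likewise $\sum q_fc_f^2=0$, so (2.4) vanishes. ∎

We return to an integer matrix $A$. For a symmetric $r$ by $r$ matrix $S$ define

$$\beta_e(S)=\sum_i\binom{a_{ie}}2S_{ii}+\sum_{i<j}a_{ie}a_{je}S_{ij}.$$

This is a linear form with integer coefficients, and

$$2\beta_e(S)=a_e^TSa_e-a_e^T\operatorname{diag}S. \tag{2.5}$$

Let $z_H$ be the vector of cofactors defined by $z_H^Tu=\det(A_H,u)$. The next lemma adapts the parity argument behind Camion's criterion [5].

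**LEMMA 3.** *If $\det A_B$ is even, then*

$$\tfrac12\det A_B\equiv\sum_{e\in B}\beta_e(z_{B-e}z_{B-e}^T)\pmod 2.$$

PROOF. Suppose the rank of $A_B$ modulo 2 is at most $r-2$. Then every $z_{B-e}$ is even. Also, unimodular row operations make two rows even, so 4 divides $\det A_B$. Both sides vanish.

Suppose the rank is $r-1$. Let $z$ and $y$ be the nonzero vectors of zeros and ones with $z^TA_B\equiv0$ and $A_By\equiv0\pmod 2$. The adjugate of $A_B$ is congruent to $yz^T$, so $z_{B-e}\equiv y_ez$.

Choose $i$ with $z_i=1$, and replace row $i$ by the even row $z^TA_B$. This changes neither the determinant nor the cofactors of row $i$. Expansion along that row gives

$$\tfrac12\det A_B\equiv\sum_{e\in B}y_e\,\frac{z^Ta_e}{2}\pmod 2.$$

By (2.5), $\beta_e(zz^T)=\frac12(z^Ta_e)(z^Ta_e-1)$. As $z^Ta_e$ is even, this is congruent to $\frac12z^Ta_e$. ∎

We now prove the theorem. By Lemma 3,

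$$F\equiv\sum_Bx^B(1-\det A_B)\sum_{e\in B}\beta_e(z_{B-e}z_{B-e}^T)\pmod 2.$$

Writing $H=B-e$, we obtain

$$F\equiv\sum_ex_e\big(\beta_e(S_e)-\beta_e(T_e)\big)\pmod 2, \tag{2.6}$$

where

$$S_e=\sum_{H\not\ni e}x^Hz_Hz_H^T,\qquad T_e=\sum_Hx^H(z_H^Ta_e)\,z_Hz_H^T.$$

The second sum needs no restriction on $H$, because $z_H^Ta_e=0$ when $e\in H$.

Put $v_e=L^{-1}a_e$. By the Cauchy–Binet formula, $S_e$ is the adjugate of $L-x_ea_ea_e^T$. The formula for a change of rank one gives

$$S_e=Z\big[(1-x_eK_{ee})L^{-1}+x_ev_ev_e^T\big].$$

Over $GF(2)$ we have $A'=A$, so Lemma 2 gives

$$T_e\equiv Z\sum_fx_f^2K_{ef}\,v_fv_f^T\pmod 2.$$

Substitute these in (2.6), multiply by 2, and use (2.5). With $s_f=\operatorname{diag}(v_fv_f^T)$, the result is

$$\begin{aligned}
\frac{2F}{Z}\equiv{}&\sum_ex_e(1-x_eK_{ee})(K_{ee}-h_e)+\sum_ex_e^2(K_{ee}^2-a_e^Ts_e)\\
&-\sum_{e,f}x_ex_f^2K_{ef}(K_{ef}^2-a_e^Ts_f)\pmod 4.
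\end{aligned}$$

The terms $x_e^2K_{ee}^2$ cancel. The terms containing the vectors $s_f$ also cancel, because $\sum_ex_eK_{ef}a_e=LL^{-1}a_f=a_f$. Finally $\sum_ex_eK_{ee}=\operatorname{trace}(L^{-1}L)=r$. What remains is $\Phi$, and Theorem 1 is proved. ∎

## 3. PROOF OF THEOREM 2

The equivalence of (1.3) and (1.4) is Theorem 2 of [11]. For the rest we need an observation of Gomory (see [5]).

**LEMMA 4.** *In a matrix with entries $0,\pm1$, a violator containing no smaller violator has determinant $\pm2$.*

PROOF. Such a violator $N$ has order $k\ge2$ and is nonsingular. It therefore has a nonsingular submatrix $N_0$ of order $k-2$, and $\det N_0=\pm1$. By the Desnanot–Jacobi identity, $\det N\det N_0=\pm(d_1d_2-d_3d_4)$, where the $d_i$ are minors of order $k-1$. Hence $|\det N|\le2$. ∎

Thus $M$ is t.u. if and only if $F=0$. The coefficients of $F$ are zeros and ones, so $F=0$ if and only if $2F\equiv0\pmod4$. By Theorem 1 this is equivalent to (1.5). ∎

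## 4. HOW TO TEST A MATRIX AND FIND A SMALLEST VIOLATOR

A *line* is a row or a column. If the lines have weights, the weight of a submatrix is the sum of the weights of its lines.

**THEOREM 3.** *There are randomized algorithms for the following tasks, each with error probability at most $1/4$.*

(4.1) *Decide whether a matrix with $n$ lines and entries $0,\pm1$ is t.u., using $O(n^{2.38})$ operations on words of $O(\log n)$ bits. A t.u. matrix is always accepted.*

(4.2) *Given any integer matrix, nonnegative integer weights on its lines, an integer $m$ and a set of lines, find a square submatrix of weight $m$ that uses all those lines and has determinant 2 modulo 4, or report that none exists. The time is polynomial in the input length and the sum of the weights.*

(4.3) *Given a matrix with entries $0,\pm1$ and positive integer weights on its lines, find a violator of least weight if there is one, within the same time bound.*

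With unit weights, (4.3) finds a violator of least order. By [11], its rows form a smallest subsystem of $My\ge b$ that, together with $y\ge0$, has a fractional vertex for some integral $b$.

PROOF. For $k=2\cdot3^j$, the polynomial $\theta^k+\theta^{k/2}+1$ is irreducible over $GF(2)$. Let

$$R=(\mathbb Z/4\mathbb Z)[\theta]/(\theta^k+\theta^{k/2}+1).$$

Then $R/2R=GF(2^k)$. Every element outside $2R$ is invertible, and an element $2\alpha$ determines $\alpha$ modulo 2.

Choose $\xi\in R^n$ uniformly at random. A polynomial of degree $d$ that is nonzero modulo 2 vanishes modulo 2 at $\xi$ with probability at most $d/2^k$ [14].

For (4.1), take the least $k$ of the above form with $2^k\ge8n$. Reject if $Z(\xi)$ is invertible and $\Phi(\xi)\ne0$, and accept otherwise. By Theorem 1 a t.u. matrix is accepted. If $M$ is not t.u., then $ZF$ is nonzero modulo 2 and has degree $2r$. So with probability at least $3/4$ both $Z(\xi)$ and $F(\xi)$ are invertible, and then $\Phi(\xi)=2F(\xi)/Z(\xi)\ne0$.

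To invert $L(\xi)$, find an inverse $G$ modulo 2 and form $2G-GL(\xi)G$. The rest of (1.1) takes a bounded number of matrix products and $O(n^2)$ further operations. The time bound follows from [6].

For (4.2) we use interpolation, as in [4]. First suppose that no lines are prescribed. Let $\bar w$ be the sum of all weights and $w_0$ the sum of the row weights. Replace $x_e$ by $x_et^{w_e}$ for each column $e$ of $M$, and $x_i$ by $x_it^{-w_i}$ for the unit column of each row $i$. After multiplication by $t^{w_0}$, the polynomial $F$ becomes

$$\sum_{m=0}^{\bar w}F_m(x)\,t^m,$$

where $F_m$ lists the submatrices of weight $m$ whose determinant is 2 modulo 4.

Take $2^k\ge8n(\bar w+1)$, and fix $\bar w+1$ invertible values of $t$ that are distinct modulo 2. For each of them, $Z$ becomes a polynomial of degree $r$ in $x$ that is nonzero modulo 2. With probability at least $3/4$, none of these polynomials and no nonzero $F_m$ vanishes modulo 2 at $\xi$. In that event Theorem 1 and interpolation give every $F_m(\xi)$ modulo 2, and we learn which $F_m$ are nonzero. A zero $F_m$ is never reported as nonzero, so repetition makes the error exponentially small.

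To prescribe a set of $s$ lines, multiply all weights by $n+1$, add 1 to the weight of each prescribed line, and ask for weight $(n+1)m+s$. To find a solution, examine the lines in turn, deleting each one whose deletion leaves a solution. Every remaining line belongs to every remaining solution, so the remaining matrix is a solution.

For (4.3), a violator of least weight contains no smaller violator, so by Lemma 4 its determinant is 2 modulo 4. Conversely, every submatrix with such a determinant is a violator. Apply (4.2) with the least feasible $m$. ∎

Determinants over a commutative ring can be computed in polylogarithmic parallel time with polynomially many processors [1]. The same is therefore true of the test in (4.1).

## 5. A CAUCHY–BINET FORMULA FOR CUBES

As in Lemma 2, let $A'$ be the entrywise square of $A$, and put $L=AXA'^T$, $Z=\det L$ and $W=A'^TL^{-1}$. Define

$$\begin{aligned}
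\Psi={}&\sum_{e<f}\sum_{i>j}x_ex_f\,a_{ie}a_{jf}(W_{ei}W_{fj}-W_{ej}W_{fi})\\
&+\sum_{e,f}\sum_{i<j}x_ex_f^2\,a_{ie}a_{je}(WA)_{fe}W_{fi}W_{fj}.
\end{aligned}$$

**THEOREM 4.** *Let the entries of $A$ and the $x_e$ lie in a commutative ring in which $4=0$, and suppose that $Z$ is invertible. Then*

$$\sum_B(\det A_B)^3x^B=Z(1+2\Psi).$$

**LEMMA 5.** *Let $N=(n_{ie})$ be a square matrix of indeterminates, with cofactors $c_{ie}$ and entrywise square $N'$. Put*

$$\tau(N)=\sum_{e<f}\sum_{i>j}n_{ie}n_{jf}\det N^{ij,ef},$$

*where $N^{ij,ef}$ omits rows $i,j$ and columns $e,f$. Then*

$$(\det N)^2\equiv\det N'+2\Big[\tau(N)\det N+\sum_e\sum_{i<j}n_{ie}n_{je}c_{ie}c_{je}\Big]\pmod4.$$

PROOF. For a permutation $\pi$, let $m_\pi=\prod_en_{\pi(e)e}$, and let $\iota(\pi)$ be its number of inversions. Summing over unordered pairs of distinct permutations, we have

$$\tfrac12\big((\det N)^2-\det N'\big)\equiv\sum_\pi\iota(\pi)m_\pi^2+\sum_{\{\pi,\sigma\}}m_\pi m_\sigma\pmod2.$$

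Modulo 2 we also have $\tau(N)\equiv\sum\iota(\pi)m_\pi$ and $n_{ie}c_{ie}\equiv\sum_{\pi(e)=i}m_\pi$. So the bracket is congruent to

$$\sum_\pi\iota(\pi)m_\pi^2+\sum_{\{\pi,\sigma\}}\big(\iota(\pi)+\iota(\sigma)+d(\pi,\sigma)\big)m_\pi m_\sigma,$$

where $d(\pi,\sigma)$ counts the $e$ with $\pi(e)\ne\sigma(e)$.

Let $c$ be the number of cycles of $\pi^{-1}\sigma$ of length at least 2. Then $\iota(\pi)+\iota(\sigma)+d(\pi,\sigma)\equiv c$. The monomial $m_\pi m_\sigma$ determines the union of the two perfect matchings, and hence $c$. It arises from exactly $2^{c-1}$ unordered pairs. Its coefficients in the two displays therefore differ by $(c-1)2^{c-1}$, which is even. ∎

PROOF OF THEOREM 4. Since $Z^3\Psi$ is an integer polynomial in the $a_{ie}$ and $x_e$, it suffices to prove the congruence modulo 4 when all of these are indeterminates.

Apply Lemma 5 to $A_B$, multiply by $x^B\det A_B$, and sum over $B$. The term $\det N'$ contributes $Z$. The terms in the bracket are needed only modulo 2, where $(\det A_B)^2\equiv\det A'_B$. Writing $u_i$ for the unit vectors, they contribute

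$$\sum_{e<f}\sum_{i>j}x_ex_fa_{ie}a_{jf}\sum_{|J|=r-2}x^J\det(A_J,u_i,u_j)\det(A'_J,a'_e,a'_f)$$

and

$$\sum_e\sum_{i<j}x_ea_{ie}a_{je}\,T(a_e,u_i,u_j).$$

Sets $J$ containing $e$ or $f$ contribute zero. By Lemmas 1 and 2, these expressions are congruent to $Z$ times the two sums in $\Psi$. ∎

## 6. HOW TO RECOGNIZE COMPLEX UNIMODULAR MATRICES

Let $\rho=e^{2\pi i/3}$. The units of the ring $\mathbb Z[\rho]$ of Eisenstein integers are the sixth roots of unity, and its quotient modulo 2 is $GF(4)$. A matrix over $\mathbb Z[\rho]$ is *complex unimodular* (c.u.) if every minor is zero or a unit. By the matroid of $M$ we mean the column matroid of $(I\ \ M)$. A matroid is *ternary* if it is representable over $GF(3)$.

**THEOREM 5.** *Each of the following can be decided in randomized polynomial time, with positive instances always accepted and negative instances rejected with probability at least $3/4$:*

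(6.1) *whether a given matrix over $\mathbb Z[\rho]$ is c.u.;*

(6.2) *whether the matroid of a given matrix over $GF(4)$ is ternary.*

We use three published results.

(a) A 3-connected matroid that is representable over some field and has no $U_{2,5}$ or $U_{3,5}$ minor is binary or ternary (Semple and Whittle [15]).

(b) A matroid is representable over both $GF(3)$ and $GF(4)$ if and only if it has a c.u. representation (Whittle [19]).

(c) Any two representations of a 3-connected matroid over $GF(4)$ differ by row operations, column scalings and a field automorphism (Kahn [12]).

Call a matrix over $\mathbb Z[\rho]$ *admissible* if each minor $m$ satisfies $m^3\equiv\bar m^3\pmod4$. A c.u. matrix is admissible. If $m$ is nonzero modulo 2, write $m=\rho^j(1+2c)$, so that $m^3\equiv1+2c\pmod 4$. The condition then says that $c\equiv0$ or $1\pmod 2$, that is, that $m$ is congruent to a sixth root of unity modulo 4.

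**LEMMA 6.** *If $M$ is admissible, the matroid of $M$ modulo 2 has no $U_{2,5}$ or $U_{3,5}$ minor.*

PROOF. Transposition preserves admissibility and dualizes the matroid, so we need only exclude $U_{2,5}$. Such a minor gives a set $J$ of $r-2$ columns of $A=(I\ \ M)$ and five further columns, numbered $1,\dots,5$, such that $p_{ij}=\det(A_J,a_i,a_j)$ is nonzero modulo 2 for all $i\ne j$.

Work modulo 4, where these $p_{ij}$ are sixth roots of unity. The ratios $\lambda_j=p_{1j}/p_{2j}$, for $j=3,4,5$, are sixth roots of unity. So are their differences, since the Plücker relation gives

$$\lambda_j-\lambda_k=\pm\frac{p_{12}p_{jk}}{p_{2j}p_{2k}}.$$

For a sixth root of unity $\varepsilon$, the norm of $1-\varepsilon$ is 1 if $\varepsilon=-\rho$ or $-\rho^2$, and is 0, 3 or 4 otherwise. Hence $\lambda_j^3=-\lambda_k^3$ for all three pairs. This is impossible, as each cube is $\pm1$. ∎

Next we adapt Camion's signing procedure. The *graph* of a matrix has its lines as vertices and its nonzero entries as edges. Take a matrix over $GF(4)$ with connected graph, and scale its lines so that the entries of a spanning tree are 1. Lift these entries to 1 in $\mathbb Z[\rho]$.

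Now repeatedly choose an unlifted edge whose ends are closest in the graph of lifted edges. Together with a shortest lifted path, it forms a cycle that has no chord in the whole graph. The new entry has two lifts that are units, and they differ in sign. Up to sign, they give the submatrix of this cycle the determinants $\varepsilon+\varepsilon'$ and $\varepsilon-\varepsilon'$, where $\varepsilon,\varepsilon'$ are units. The two norms are 0 and 4, or 1 and 3. So exactly one lift makes the determinant zero or a unit, and we choose that one. Call the resulting matrix the *canonical lift*.

**LEMMA 7.** *Any c.u. lift with ones on the tree equals the canonical lift. If the matroid is 3-connected, the canonical lift is c.u. if and only if the matroid is ternary.*

PROOF. The first statement holds because every choice was forced.

A c.u. matrix and its reduction modulo 2 have the same matroid. So if the canonical lift is c.u., the matroid is ternary by (b). Conversely, suppose it is ternary. By (b) and pivoting, it is the matroid of a c.u. matrix with the same basis. By (c) we may conjugate this matrix if necessary, and scale its lines by units, so that it reduces to the given matrix. Changing signs of lines puts ones on the tree. It is then the canonical lift. ∎

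PROOF OF THEOREM 5. We first test admissibility. For $A=(I\ \ M)$ write

$$\sum_B\big((\det A_B)^3-(\det\bar A_B)^3\big)x^B=2G(x).$$

The coefficients of $G$ lie in $\mathbb Z[\rho]$, and $M$ is admissible exactly when $G\equiv0\pmod2$. Map $\mathbb Z[\rho]$ to the ring $R$ of Section 4 by $\rho\mapsto\theta^{k/2}$. Theorem 4, applied to $A$ and to $\bar A$, computes $2G(\xi)$ in polynomial time whenever both values of $Z$ are invertible. Reject if they are invertible and $2G(\xi)\ne0$. An admissible matrix is never rejected, and any other is rejected with probability at least $1-3r/2^k$.

For (6.1), we may assume that all entries are zero or units. If the matroid of $M$ modulo 2 is not 3-connected, a separation can be found in polynomial time by matroid intersection (see [13, Chapter 20]). After permuting lines it has the form

$$M=\begin{pmatrix}M_1&0\\ D&M_2\end{pmatrix}.$$

Here either $D=0$ and each $M_i$ has a line, or $D$ has rank 1 modulo 2 and each $M_i$ has at least two lines.

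In the first case, treat $M_1$ and $M_2$ separately. In the second, reject if $D$ has complex rank greater than 1, since it then has a nonzero minor divisible by 2. Otherwise append a nonzero row of $D$ to $M_1$ and a nonzero column of $D$ to $M_2$. These two pieces are submatrices of $M$. By Laplace expansion, every minor of $M$ is zero or a unit times a product of one minor from each piece. So $M$ is c.u. exactly when both pieces are. Repeating this leaves $O(n)$ pieces whose matroids modulo 2 are 3-connected.

Scale each piece so that it has ones on a spanning tree. Reject unless it is the canonical lift of its reduction. If all its entries are real, apply (4.1).

Suppose some entry is not real. Then the matroid is not binary. Indeed, the cycle of the first nonreal entry lifted has nonzero determinant over $GF(4)$. A binary representation with the same basis would have the same support, and would give this cycle determinant zero. If the piece is admissible, its matroid is therefore ternary by Lemma 6 and (a), and the piece is c.u. by Lemma 7. Thus the piece is c.u. exactly when it is admissible, which we can test. This proves (6.1).

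For (6.2), split the matrix over $GF(4)$ in the same way. Ternary matroids are closed under minors, direct sums and 2-sums, so the matroid is ternary exactly when all the pieces are. By Lemma 7 it suffices to apply (6.1) to their canonical lifts. ∎

## 7. PRINCIPAL MINORS

A square integer matrix is *principally unimodular* if all its principal minors are $0$ or $\pm1$. Cunningham and Geelen [7] showed that these matrices play the role of t.u. matrices for linear complementarity problems. One might hope for a test like (4.1) for them, but the following theorem rules this out unless NP = RP.

**THEOREM 6.** *Deciding whether a square integer matrix is principally unimodular is coNP-complete, even when its entries have absolute value at most 2.*

PROOF. A violating principal submatrix certifies a negative answer. For hardness, recall that it is NP-complete to decide whether a loopless directed graph has a directed cycle through two marked arcs [8].

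Define matrices $U,V$ with a row for each vertex and a column for each arc. The column of $V$ has a single 1, at the tail of the arc. The column of $U$ has 1 at the tail, and at the head it has $-2$ if the arc is marked and $-1$ otherwise. Let

$$M=\begin{pmatrix}0&U\\V^T&0\end{pmatrix}.$$

Consider the principal minor on a set $S$ of vertices and a set $J$ of arcs. It is zero unless $J$ consists of exactly one arc leaving each vertex of $S$. In that case it equals

$$\pm\det U_{S,J}=\pm\prod_C\big(1-2^{k(C)}\big),$$

where $C$ ranges over the directed cycles in $J$ and $k(C)$ counts the marked arcs of $C$. If no cycle contains both marked arcs, every factor is $0$ or $-1$. If some cycle contains both, its vertices and arcs give the minor $\pm3$. ∎

Theorem 6 does not settle the symmetric or skew-symmetric case. We also leave open whether the algorithms of Theorems 3 and 5 can be made deterministic.
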